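# Gaussian Subspace Clustering with Unknown Well-Conditioned Covariances: Quasi-Polynomial Time at Near-Optimal Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subspace clustering when each of $k$ clusters is a centered Gaussian near a subspace of $\mathbb R^d$. Each cluster has its own unknown dimension, signal covariance, noise covariance and noise level. We assume that signal eigenvalues lie in $[1/\kappa,1]$, that the noise eigenvalues of a cluster are at most $1$ and within a factor $\chi$ of each other (possibly all zero), and that mixing weights are at least $w$.

Our algorithm uses $(d\chi\log(4/s))^{\mathrm{poly}(\kappa,\log(1/w))}$ time and samples, where $s$ is a resolution parameter. Given at least that many points, it recovers the exact partition once the Bhattacharyya distance between clusters, smoothed by $\mathcal N(0,sI)$, exceeds $\log(nk)$ by a large constant. Up to a factor of about two, such separation is needed even when all parameters are known. Without noise, the algorithm recovers any arrangement of distinct subspaces, with no affinity condition. We also give a differentially private version.

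## 1 Introduction

Subspace clustering is the task of grouping points that lie near a union of unknown subspaces. Most guarantees concern a stochastic model in which the points are isotropic inside each subspace and the subspaces are nearly orthogonal [2, 3]. For example, the private algorithm of Wang, Wang and Singh [1] for this model needs affinity at most $1/(15\log n)$, and clusters whose size is exponential in the subspace dimension.

Neither isotropy nor near-orthogonality is a statistical requirement. What matters statistically is how much the cluster distributions overlap. We ask whether small overlap also suffices for an efficient algorithm when there are many clusters and nothing is known about their covariances beyond bounds on their conditioning. We show that it does, in quasi-polynomial time when $\kappa$ is polylogarithmic.

The main ingredient is a statement about arbitrary mixtures of centered Gaussians with covariances at most $I$. Every covariance of weight at least $w$ can be list-decoded in *spectral* norm in quasi-polynomial time (Theorem 3.1).

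### 1.1 Related work

The closest result is by Anderson et al. [4]. They cluster separated centered Gaussian mixtures in time $\mathrm{poly}(d)f(1/w)$ with $f$ triply exponential. Their result has no condition number and tolerates outliers. Ours reduces the dependence on $1/w$ to quasi-polynomial and reaches near-optimal separation, at the price of the conditioning assumption and a larger power of $d$.

Mixtures of linear regressions correspond to hyperplanes. With unknown, cluster-specific covariances, the algorithm of Li and Liang [5] is exponential in $k$. The faster algorithms of [6, 7, 8] assume isotropic covariates; see also the recent preprint [9]. The density estimators of [10, 11] depend on a lower bound on all covariance eigenvalues, which vanishes with the noise. For adversarial background data, list-decodable regression has a $d^{\mathrm{poly}(1/w)}$ statistical query lower bound [18]. We therefore rely on the other clusters being Gaussian.

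Several of our tools are known:

- Positivity of even Hermite moments of centered mixtures is used in [4].
- Lemma B.4 is a list-decoding statement of the type in [12], and we prove it by filtering pairs, following [13].
- Random contraction of tensors appears in [15].
- Gaussian rejection sampling appears in [16], and iterated rescaling of a covariance in [17].

The main new step is a way of filtering that preserves Hermite positivity (Lemma B.5).

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes a large absolute constant that may change between occurrences; $C_1,C_2,C_3$ are fixed. We assume $d\ge2$. The density of $\mathcal N(0,A)$ is $\varphi_A$, and

$$B(A,A')=-\log\int\sqrt{\varphi_A\varphi_{A'}}$$

is the Bhattacharyya distance.

Algorithms use real arithmetic, elementary functions, eigendecompositions, and Gaussian and uniform sampling. A *trial* is a randomized procedure on fresh samples whose success probability may be small. To *guess* means to choose uniformly at random.

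### 2.2 The data model

**Definition 2.1.** A covariance $\Sigma$ is *$(\kappa,\chi)$-regular*, where $\kappa,\chi\ge1$, if for some noise level $\sigma\in[0,1]$ all its eigenvalues lie in $[1/\kappa,1]\cup[\sigma^2/\chi,\sigma^2]$. Its *subspace* is spanned by the eigenvectors with eigenvalue at least $1/\kappa$.

If $P$ projects onto this subspace, then

$$P/\kappa\preceq\Sigma\preceq P+\sigma^2(I-P),\qquad \Sigma\succeq \frac{\sigma^2}{\kappa\chi}I. \tag{1}$$

The data are i.i.d. from $\sum_{j=1}^kw_j\mathcal N(0,\Sigma_j)$, where $w_j\ge w$ and every $\Sigma_j$ is $(\kappa,\chi)$-regular. The algorithm knows $\kappa,\chi,w$. It does not know $k$, the projectors $P_j$, their ranks, or the noise levels $\sigma_j$.

After a constant rescaling, the model includes the following.

- Points $U_jy+e$, with $U_j$ orthonormal, $y$ a centered Gaussian with eigenvalues in $[1/\kappa,1]$, and $e$ independent centered Gaussian noise with eigenvalues in $[\sigma_j^2/\chi,\sigma_j^2]$.
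- Mixtures of regressions with bounded slopes, unknown well-conditioned covariate covariances, and unknown bounded noise levels.
- All centered mixtures with eigenvalues in $[1/\chi,1]$. These are $(1,\chi)$-regular.

For a resolution $s\in(0,1]$ and a failure probability $\beta\in(0,1/2)$, put

$$\ell=\lceil\log_2(4/w)\rceil,\quad \tau=\log\frac{d\kappa\chi\log(4/s)}{w\beta},\quad L=C_2\ell^5\tau,\quad N_0=\exp\big((\kappa\ell)^C\tau\big),$$

$$B_s=\min_{i\ne j}B(\Sigma_i+sI,\Sigma_j+sI).$$

### 2.3 Differential privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one point.

## 3 Subspace clustering with unknown covariances

### 3.1 List decoding in spectral norm

The first theorem needs neither regularity nor separation.

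**Theorem 3.1.** Consider a mixture of at most $1/w$ centered Gaussians with covariances $\preceq I$. Let $\mathcal N(0,\Sigma)$ be a component of weight at least $w$, and let $\eta\in(0,1)$. There is a trial that runs in time $(d\ell/\eta)^{O(\ell)}$ and, with probability at least $\exp(-(\ell/\eta)^C)$, returns $A$ with $\|A-\Sigma\|_2\le\eta$.

The idea is as follows. We first find $A$ within $O(\ell)$ of $\Sigma$ in Frobenius norm. The $p$-th Hermite moment relative to $A$ in a direction $v$ is proportional to

$$\sum_jw_j\big(v^\top(\Sigma_j-A)v\big)^{p/2}.$$

For $p$ divisible by $4$ no cancellation is possible, so this moment is large in any direction where $A$ is wrong about $\Sigma$.

To find such a direction we need a moment tensor of small Frobenius norm, so distant components must be filtered out. Ordinary filtering makes the components non-Gaussian and destroys positivity. We instead let the filter see only a very noisy copy of each point. Given that copy, every component is still Gaussian and nearly centered along $v$, and positivity survives.

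### 3.2 Approximation without separation

**Theorem 3.2.** In the model of Section 2.2, an algorithm using at most $N_0$ time and samples returns a list $\mathcal L$ of $e^{O(\tau)}$ positive definite matrices. Let $A(x)$ maximize $\varphi_A(x)$ over $\mathcal L$. With probability at least $1-\beta/2$, for every $j$,

$$\Pr_{x\sim\mathcal N(0,\Sigma_j+sI)}\big[B(A(x),\Sigma_j+sI)>L\big]\le 6e^{-C_1\tau}.$$

**Algorithm 1** (clustering with unknown covariances)

1. For each resolution $s'=2^Ts,\dots,2s,s$, where $2^Ts\in(1/2,1]$:
   - Generate many candidates. Each starts from the previous list, refines a subspace (Lemma C.1), and fits a covariance (Lemma C.3).
   - Prune the candidates to a short list (Lemma C.4).
2. Add $\mathcal N(0,sI)$ noise to a fresh batch. Group $x$ with $x'$ when $B(A(x),A(x'))\le4L$.
3. Compute the sample covariance of each group.
4. Add $\mathcal N(0,sI)$ noise to every data point and assign it to the most likely group.

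### 3.3 Exact clustering

**Theorem 3.3.** Given $n\ge N_0$ points from the model of Section 2.2, Algorithm 1 runs in time $N_0+n\,\mathrm{poly}(d,1/w)$. It returns the true partition with probability at least $1-\beta-2nke^{-B_s}$.

Moreover, if $B_s>16L$, then with probability at least $1-\beta$ the learned rule mislabels a fresh point with probability at most $2ke^{-B_s}$.

**Remark (optimality).** Suppose all $\Sigma_j\succeq\lambda I$ and take $s=\lambda/d$. Smoothing raises each $\log\det\Sigma_j$ by at most $1$, so $B_s\ge B_0-1/2$. Thus $B_0\ge\log(nk)+C$ suffices for exact recovery.

Conversely, Cauchy–Schwarz gives $\int\min(\varphi_A,\varphi_{A'})\ge e^{-2B(A,A')}/2$. Even with known parameters, the best rule therefore mislabels each point independently with probability at least $we^{-2B_0}/2$. Labeling all points correctly requires $B_0\ge\frac12\log(nw)-O(1)$.

Proposition A.1 bounds $B_s$ from below in terms of principal angles. It gives the following.

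**Corollary 3.4.** Suppose all $\sigma_j=0$ and $\|P_i-P_j\|_2\ge\omega$ for $i\ne j$, where $\omega>0$ is known. Then all subspaces can be recovered exactly, with probability at least $1-\beta$, using $(d\log(4/\omega)/\beta)^{(\kappa\ell)^C}$ time and samples.

The subspaces may intersect, be nested, or be exponentially close.

## 4 Sample-aggregate private subspace clustering

**Theorem 4.1.** Let $\varepsilon,\delta,\alpha\in(0,1)$, and define $\tau,L,N_0$ with $\alpha\beta/100$ in place of $\beta$. There is an $(\varepsilon,\delta)$-differentially private algorithm, running in time $\mathrm{poly}(n,N_0)$, with the following guarantee.

Suppose the data follow the model of Section 2.2, $B_s>16L$, and $n\ge CN_0\varepsilon^{-1}\log(1/(\delta\beta))$. Then with probability at least $1-\beta$ it releases matrices with $\|\hat\Sigma_j-\Sigma_j\|_F\le\alpha$ for all $j$, up to ordering.

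In the setting of Corollary 3.4, the exact subspaces can be released privately with a factor $C\varepsilon^{-1}\log(1/(\delta\beta))$ more samples.

If $\sigma_j^2\le1/(2\kappa)$ and $\alpha\le1/(8\kappa)$, the Davis–Kahan theorem turns $\hat\Sigma_j$ into an estimate of $P_j$ with Frobenius error $O(\kappa\alpha)$.

## 5 Discussion

Our time and sample bounds are quasi-polynomial, and the exponents are far from practical. We do not know whether polynomial time is possible for constant $\kappa$. We also do not know whether the power of $\kappa$ in the exponent is necessary. Removing it would extend the noiseless result to ill-conditioned signals.

## Appendix A Basic facts about Gaussians and subspaces

**Proposition A.1.** Let $A,A'$ be positive definite.

(i) If $B(A,A')\le L$ and $L\ge2$, then $e^{-5L}A\preceq A'\preceq e^{5L}A$.

(ii) $\Pr_{x\sim\mathcal N(0,A)}[\varphi_{A'}(x)\ge e^{-b}\varphi_A(x)]\le e^{b/2-B(A,A')}$.

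(iii) If $P_j(I-P_i)$ has $m$ singular values at least $\omega$, then

$$B(\Sigma_i+sI,\Sigma_j+sI)\ge\frac m4\log\frac{\omega^2}{4\kappa(\sigma_i^2+s)}.$$

*Proof.* Let $A^{-1}A'$ have eigenvalues $e^{t_a}$. Gaussian integration gives

$$B(A,A')=\tfrac12\log\det\tfrac{A+A'}2-\tfrac14\log\det(AA')=\tfrac12\sum_a\log\cosh(t_a/2).$$

Each term is nonnegative and at least $(|t_a|-\log4)/4$. This gives (i). Part (ii) is Markov's inequality for $\sqrt{\varphi_{A'}/\varphi_A}$.

For (iii), by (1) the ratio of the two quadratic forms is at least $\omega^2/(\kappa(\sigma_i^2+s))$ on an $m$-dimensional subspace of $\ker P_i$. Now apply the Courant–Fischer theorem. ∎

**Proposition A.2.** Let $0\preceq\Sigma\preceq I$ and $Q\succeq0$. *Tilt by $Q$*, that is, accept $x\sim\mathcal N(0,\Sigma)$ with probability $e^{-x^\top Qx/2}$. Acceptance has probability at least $e^{-\mathrm{tr}(Q\Sigma)/2}$. The accepted point is $\mathcal N(0,\Sigma^Q)$, where

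$$\frac{\Sigma}{1+\mathrm{tr}(Q\Sigma)}\preceq\Sigma^Q\preceq\Sigma,\qquad \Sigma^Q\preceq(I+Q)^{-1}.$$

*Proof.* Put $M=\Sigma^{1/2}Q\Sigma^{1/2}$. The acceptance probability is $\det(I+M)^{-1/2}$, and $\Sigma^Q=\Sigma^{1/2}(I+M)^{-1}\Sigma^{1/2}$. For invertible $\Sigma$ this equals $(\Sigma^{-1}+Q)^{-1}$. The claims follow, by continuity when $\Sigma$ is singular. ∎

**Proposition A.3.** Let $P,\hat P$ be projectors with $\|P-\hat P\|_2\le r\le1/2$. Put $D=\hat P+(I-\hat P)/r$, and let $P'$ project onto the range of $DP$. Then $P'\preceq DPD\preceq2I$.

Suppose also that $J=P'JP'\succeq P'/(3\kappa)$. From $\hat P$, $r$ and any symmetric $H$, one can compute a projector $P^+$ with

$$\|P^+-P\|\le C\kappa r\|H-J\|$$

in both the spectral and the Frobenius norm.

*Proof.* For $x$ in the range of $P$ we have $\|x\|_2^2\le\|Dx\|_2^2\le2\|x\|_2^2$. This gives the first claim.

Write matrices in blocks with respect to $\hat P$ and $I-\hat P$. The range of $P$ is the graph of a map $Z$ with $\|Z\|_2\le2r$, and the range of $P'$ is the graph of $Z/r$. Hence $J_{21}=(Z/r)J_{11}$ and $J_{11}\succeq I/(15\kappa)$.

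Obtain $\tilde H_{11}$ from $H_{11}$ by raising all eigenvalues below $1/(15\kappa)$ to that value. Then $\|\tilde H_{11}-J_{11}\|\le2\|H-J\|$. Put $\hat Z=rH_{21}\tilde H_{11}^{-1}$. We have

$$(\hat Z-Z)\tilde H_{11}=r(H_{21}-J_{21})-Z(\tilde H_{11}-J_{11}),$$

so $\|\hat Z-Z\|\le75\kappa r\|H-J\|$. Let $P^+$ project onto the graph of $\hat Z$. Then $\|P^+-P\|\le\sqrt2\|\hat Z-Z\|$. ∎

## Appendix B Proofs of list decoding in spectral norm

This appendix proves Theorem 3.1. We call the component to be estimated the *target*, and we set $p=4\ell$.

Several proofs use a sample of size $N=(d\ell)^{C\ell}$. We write $G$ for the indices of its target points. We average tensors of order $O(p)$ built from Gaussian vectors of bounded covariance. Their expected squared Frobenius norms are $(dp)^{O(p)}$. By Chebyshev's inequality, with probability at least $0.99$ we have $|G|\ge wN/2$ and each such average is within $1$ of its expectation in Frobenius norm. The same holds for averages over pairs from two independent samples. We work on these events below.

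### B.1 Three tools

**Lemma B.1 (filter).** Given complex vectors $\psi_1,\dots,\psi_N$ and $b>0$, one can compute in polynomial time weights $f_a\in[0,1]$ with $\frac1N\sum_af_a\psi_a\psi_a^*\preceq4bI$. Every set $G$ with $\frac1{|G|}\sum_{a\in G}\psi_a\psi_a^*\preceq bI$ then satisfies $\sum_{a\in G}f_a\ge\frac34|G|$.

*Proof.* Start with $f_a=1$. While a unit vector $v$ violates the bound, put $t_a=|v^*\psi_a|^2$. Multiply each nonzero $f_a$ by $1-t_a/t_{\max}$, where the maximum is over points of nonzero weight. Each step zeroes a weight.

In each step, the share of the removed weight that lies in $G$ is at most $b|G|/(4bN)$. The total removed weight is at most $N$. ∎

**Lemma B.2.** Let $z$ be a complex vector whose real and imaginary parts are centered and jointly Gaussian. Suppose $\mathbb Ezz^*\preceq4I$ and $\mathbb Ezz^\top=M$. Then

$$\mathbb E\,z^{\otimes p}(z^{\otimes p})^*\preceq\big(8p(1+\|M\|_F)\big)^pI.$$

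*Proof.* Wick's formula writes $z^{\otimes p}$ as a sum over partial pairings of the $p$ positions. Each pair carries $M$, and the $c$ unpaired positions carry the Wick power of $z$ of order $c$.

Against a unit tensor, that Wick power has second moment at most $4^cc!$. There are at most $\binom p{2b}p^b$ pairings with $b$ pairs. So, against a unit tensor, $z^{\otimes p}$ has $L^2$ norm at most $(2\sqrt p+\sqrt{p\|M\|_F})^p$. ∎

**Lemma B.3 (random contraction).** Let $T\ne0$ be a real tensor of order $p$. Let $v$ be a unit vector with $\langle T,v^{\otimes p}\rangle\ge c^p\|T\|_F$, where $0<c\le1$. Guess a position, and contract all other positions with independent standard Gaussian vectors. The resulting vector $V$ satisfies $|\langle V,v\rangle|>\frac c2\|V\|_2$ with probability at least $e^{-Cp/c^2}$.

*Proof.* Put $t^2=2/c^2$ and $\tilde g_i=g_i\pm tv$, with independent random signs. Define

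$$m_b=\mathbb E\,T(\tilde g_1,\dots,\tilde g_b,g_{b+1},\dots,g_p)^2.$$

This sequence is nondecreasing, with $m_0=\|T\|_F^2$ and $m_p\ge t^{2p}\langle T,v^{\otimes p}\rangle^2\ge2^pm_0$. Choose $b$ with $m_b\ge2m_{b-1}$. The guess is $b$ with probability $1/p$.

Let $\tilde V=T(\tilde g_1,\dots,\tilde g_{b-1},\cdot,g_{b+1},\dots,g_p)$. Then $\mathbb E\|\tilde V\|_2^2=m_{b-1}$ and

$$\mathbb E\langle\tilde V,v\rangle^2=(m_b-m_{b-1})/t^2\ge c^2m_{b-1}/2.$$

Let $\mathcal E$ be the set of vectors satisfying the desired inequality. It follows that $\mathbb E[\|\tilde V\|_2^2\mathbf 1_{\tilde V\in\mathcal E}]\ge c^2m_0/4$.

The likelihood ratio of the shifted vectors to the standard ones has fourth moment at most $e^{6t^2p}$. Theorem E.1 gives $\mathbb E\|V\|_2^8\le C^pm_0^4$. By Hölder's inequality,

$$c^2m_0/4\le e^{3t^2p/2}C^pm_0\Pr[V\in\mathcal E]^{1/2}.\qquad∎$$

### B.2 Approximation in Frobenius norm

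**Lemma B.4.** Suppose a distribution contains $\mathcal N(0,\Sigma)$ with weight at least $w$, where $\Sigma\preceq I$, and is otherwise arbitrary. There is a trial that runs in time $(d\ell)^{O(\ell)}$ and, with probability at least $e^{-C\ell^2}$, returns $0\preceq A\preceq I$ with

$$\|A-\Sigma\|_F\le F:=C\ell.$$

*Proof.* Draw two samples $(x_a)$ and $(x'_b)$ of size $N$, with target indices $G$ and $G'$. Put $X_a=x_ax_a^\top$ and $X'_b=x'_bx_b'^\top$.

Apply Lemma B.1 to the $N^2$ vectors $z_{ab}^{\otimes p}$, where $z_{ab}=x_a+ix'_b$. For target pairs, Lemma B.2 applies with $M=0$. We therefore get weights $f_{ab}$ that average at least $3/4$ on $G\times G'$.

For a real symmetric $M$ with $\|M\|_F=1$,

$$|\langle M^{\otimes p/2},z_{ab}^{\otimes p}\rangle|^2=|z_{ab}^\top Mz_{ab}|^p\ge\langle M,X_a-X'_b\rangle^p.$$

Hence $N^{-2}\sum_{a,b} f_{ab}\langle M,X_a-X'_b\rangle^p\le(Cp)^p$ for all such $M$. By Theorem E.1, also $|G|^{-1}\sum_{a\in G}\langle M,X_a-\Sigma\rangle^p\le(Cp)^p$.

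Put $\pi_b=|G|^{-1}\sum_{a\in G}f_{ab}$. The two bounds and $2/w\le2^p$ give

$$\frac1N\sum_b\pi_b\langle M,X'_b-\Sigma\rangle^p\le(Cp)^p. \tag{2}$$

Guess indices $a_1,\dots,a_p$. With probability at least $(w/2)^p$ all lie in $G$; condition on this. Keep each $b$ with probability $\prod_if_{a_ib}$. Averaged over the guesses, $b$ is kept with probability $\pi_b^p$.

Let $NZ_1$ count the kept indices with $\pi_b\ge1/4$, and let $NZ_0$ count the other kept indices. Then $\mathbb EZ_0\le4^{-p}$. By Jensen's inequality on $G'$,

$$\mathbb E(Z_0+Z_1)\ge\tfrac w2(3/4)^p\ge2^{-p}.$$

Since $p\ge8$, we get $\mathbb E(Z_1-100Z_0)\ge2^{-p-1}$. As $Z_1\le1$, the event $Z_1-100Z_0\ge2^{-p-2}$ has probability at least $2^{-p-2}$.

On this event, at least $99\%$ of the kept indices have $\pi_b\ge1/4$. By (2), their matrices $X'_b$ have $p$-th moment at most $(Cp)^p$ about $\Sigma$ in every unit direction. Their second moment is therefore at most $(Cp)^2$. Apply Theorem E.2 to the kept matrices, and project the result onto $\{0\preceq A\preceq I\}$. ∎

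### B.3 Filtering through a noisy copy

**Lemma B.5.** In the setting of Theorem 3.1, suppose we are given $\theta\in(0,1)$ and $0\preceq A\preceq I$ with $\|A-\Sigma\|_F\le2F$. There is a trial that runs in time $(d\ell/\theta)^{O(\ell)}$ and returns a unit vector $V$ with the following property. For every fixed unit $v$ with $|v^\top(\Sigma-A)v|\ge\theta$,

$$\Pr\big[|\langle V,v\rangle|\ge\theta/(C\ell^3)\big]\ge\exp(-C\ell^7/\theta^2).$$

*Proof.* Put $\Delta_j=\Sigma_j-A$ and $\zeta=\sqrt\theta/(8p^{3/2})$, and take $N=(d\ell/\theta)^{C\ell}$. For each sample $x$, use independent standard Gaussians $g,g',g''$ to form

$$y=\zeta x+g,\qquad \tilde z=y+i(I+\zeta^2A)^{1/2}g',\qquad z=x+iA^{1/2}g''.$$

In component $j$ we have $\mathbb E\tilde z\tilde z^\top=\zeta^2\Delta_j$ and $\mathbb Ezz^\top=\Delta_j$. Lemma B.2 applies to both vectors.

Run Lemma B.1 on the vectors $\tilde z_a^{\otimes p}$ with $b=(Cp^2)^p$. The target keeps at least $3/4$ of its weight. Define

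$$T=\mathrm{Re}\,\frac1N\sum_af_az_a^{\otimes p}.$$

*Upper bound on $\|T\|_F$.* Let $\mu_j=\frac1N\sum_{a\in j}f_a$, where $a\in j$ means that point $a$ comes from component $j$. If $\Delta_j\ne0$, put $M_j=\Delta_j/\|\Delta_j\|_F$. In component $j$, the variable

$$\xi=\tilde z^\top M_j\tilde z-\zeta^2\|\Delta_j\|_F$$

is a centered quadratic of bounded variance. Set $\xi=0$ if $\Delta_j=0$. By Theorem E.1 and Markov's inequality, $\frac1N\sum_a|\xi_a|^p\le(Cp)^p$ with probability $0.99$.

The filter guarantees $\frac1N\sum_af_a|\tilde z_a^\top M_j\tilde z_a|^p\le4b$. Combining the two bounds,

$$\mu_j(1+\|\Delta_j\|_F)^p\le(Cp^2/\zeta^2)^p.$$

By Cauchy–Schwarz and Lemma B.2, component $j$ contributes at most $\sqrt{\mu_j}\,(Cp(1+\|\Delta_j\|_F))^{p/2}$ to $\|T\|_F$. There are at most $2^p$ components, so

$$\|T\|_F\le(Cp^{3/2}/\zeta)^p. \tag{3}$$

*Lower bound along $v$.* Condition on all labels and on all the vectors $y$ and $g'$. This fixes the weights $f_a$.

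For a point of component $j$, the conditional law of $\langle v,x\rangle$ is Gaussian with mean

$$m=\zeta v^\top\Sigma_j(I+\zeta^2\Sigma_j)^{-1}y$$

and variance $v^\top\Sigma_jv-e_j$, where $e_j=\mathbb Em^2\le\zeta^2$. Put $\theta_j=v^\top\Delta_jv-e_j$. The conditional mean of $\langle v,z\rangle^p$ is

$$h=\sum_{r=0}^{p/2}\binom p{2r}(p-2r-1)!!\,m^{2r}\theta_j^{p/2-r}.$$

Divide by $(p-1)!!$. The term $r=0$ becomes $|\theta_j|^{p/2}$, since $p/2$ is even. Term $r$ is at most $(pm)^{2r}|\theta_j|^{p/2-r}$ in absolute value. So the terms with $r\ge1$ total at most $\frac13\max(|\theta_j|,4p^2m^2)^{p/2}$, and

$$\frac h{(p-1)!!}\ge\frac23|\theta_j|^{p/2}-(2p|m|)^p. \tag{4}$$

By Markov's inequality, with probability $0.99$ the sample average of $(2p|m|)^p$ is at most $100(2p^{3/2}\zeta)^p=100(\theta/16)^{p/2}$. For the target, $|\theta_j|\ge\theta/2$. Summing (4) with the weights $f_a$, the conditional mean of $\langle T,v^{\otimes p}\rangle$ is at least

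$$\frac w4(\theta/2)^{p/2}-100(\theta/16)^{p/2}\ge2(\theta/4)^{p/2}.$$

The expected conditional variance is at most $(Cp)^p/N$. Hence, with probability at least $1/2$, both (3) and $\langle T,v^{\otimes p}\rangle\ge(\theta/4)^{p/2}$ hold. Apply Lemma B.3 with $c=\theta/(Cp^3)$, and normalize its output. ∎

### B.4 Proof of Theorem 3.1

Obtain $A$ from Lemma B.4 and write $\Delta=\Sigma-A$. While $\|\Delta\|_2>\eta$, we decrease $\|\Delta\|_F^2$ in three steps.

*Step 1: find a direction in which $A$ is wrong.* Apply Lemma B.5 with $\theta=\eta$, taking $v$ to be an extreme eigenvector of $\Delta$. On success it gives a unit vector $e$ with

$$\|\Delta e\|_2\ge\nu:=\eta^2/(C\ell^3).$$

*Step 2: approximate $b=\Sigma e$.* Tilt the mixture by $ee^\top$. By Proposition A.2, the result satisfies the hypotheses of the theorem with $w/2$. Its target covariance is

$$\Sigma'=\Sigma-\frac{bb^\top}{1+e^\top\Sigma e},$$

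and $\|\Sigma'-A\|_F\le F+1$.

We grow a subspace $W$, starting from $\{0\}$. Suppose $\mathrm{dist}(b,W)>\nu/4$, and let $v$ be the unit vector along the part of $b$ orthogonal to $W$. Then $v^\top(\Sigma-\Sigma')v\ge\nu^2/32$. So one of $|v^\top(\Sigma-A)v|$ and $|v^\top(\Sigma'-A)v|$ is at least $\nu^2/64$.

Guess which, apply Lemma B.5 to that mixture, and add the output to $W$. On success, $\mathrm{dist}(b,W)^2$ is multiplied by at most $1-(\eta/\ell)^C$. After $(\ell/\eta)^C$ such steps, $\mathrm{dist}(b,W)\le\nu/4$.

Now guess $\hat b$ in the unit ball of $W$. With probability at least $(\nu/8)^{\dim W}$, we have $\|\hat b-b\|_2\le\nu/2$.

*Step 3: update $A$.* Put $u=\hat b-Ae$ and $X=(ue^\top+eu^\top)/2$. Then

$$\|\Delta-X\|_F^2\le\|\Delta\|_F^2-\|\Delta e\|_2^2+\|u-\Delta e\|_2^2\le\|\Delta\|_F^2-\tfrac34\nu^2.$$

Replace $A$ by the projection of $A+X$ onto $\{0\preceq A\preceq I\}$.

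After at most $2F^2/\nu^2$ successful rounds, $\|\Delta\|_2\le\eta$. Guess the round at which to stop. The trial has $(\ell/\eta)^C$ steps, and each succeeds with conditional probability at least $\exp(-(\ell/\eta)^C)$. ∎

## Appendix C Proofs of approximation without separation

This appendix proves Theorem 3.2. Far above the noise level we refine the subspace using Theorem 3.1. Near the noise level the required tilt becomes too costly, and we use a coarser argument that treats the other components as outliers.

Fix a target $\Sigma$ with projector $P$, rank $q$ and noise level $\sigma$. Put

$$r_0=1/(C_3\kappa F),\qquad \Gamma=C_3\kappa\sqrt d.$$

### C.1 Above the noise level

**Lemma C.1.** Suppose we are given $r$ and a projector $\hat P$ with $\|\hat P-P\|_2\le r$ and $\Gamma\sigma\le r\le r_0$. There is a trial that runs in time $(d\kappa\ell)^{O(\ell)}$ and, with probability at least $\exp(-(\kappa\ell)^C)$, returns a projector within $r/2$ of $P$ in spectral norm.

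*Proof.* We first pass to a Frobenius bound. Let $D$ be as in Proposition A.3, and put $J=DP\Sigma PD$. By (1), $D\Sigma D\preceq3I$ and

$$\|D\Sigma D-J\|_F\le\sigma^2\sqrt d/r^2\le1.$$

Apply Lemma B.4 to the points $Dx/\sqrt3$, and then apply Proposition A.3. This gives a projector $\hat P_1$ with $\|\hat P_1-P\|_F\le R$, where $R=C\kappa Fr\in[r,1/2]$.

Next define $D$ and $P'$ from $\hat P_1$ and $R$. Tilt by $Q=D^2-I$, and map each accepted point to $Dx$. We have

$$\mathrm{tr}(Q\Sigma)\le\big(\|(I-\hat P_1)P\|_F^2+\sigma^2d\big)/R^2\le2.$$

By Proposition A.2, *every* new component is a centered Gaussian with covariance $\preceq I$. Accepted target points make up at least a fraction $w/3$ of all draws.

The new target covariance $\Sigma'=D\Sigma^QD$ satisfies $\Sigma'\succeq P'/(3\kappa)$. If $u$ is a unit vector in $\ker P'$, then $Du\in\ker P$, so $u^\top\Sigma'u\le\sigma^2/R^2$. Since $\Sigma'\preceq I$, this gives

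$$\|\Sigma'-P'\Sigma'P'\|_2\le2\sigma/R.$$

Apply Theorem 3.1 with $\eta=1/(C\kappa^2F)$, and then Proposition A.3 with $J=P'\Sigma'P'$. The resulting error is at most $C\kappa(R\eta+2\sigma)$. This is at most $r/2$ when the constant in $\eta$ and $C_3$ are large. ∎

### C.2 Near the noise level

In this subsection the distribution contains the target with weight at least $w$ and is otherwise arbitrary. Put $K=128p$ and $\eta_0=1/(32K)$. Each call to Lemma B.4 or Lemma C.2 takes time $(d\ell)^{O(\ell)}$.

**Lemma C.2.** Let the target covariance be $X\preceq I$. Suppose we are given $0\preceq H\preceq I$ with $\|H-X\|_F\le F$. With probability at least $\exp(-\ell^C)$, a trial returns a projector $\Pi$ of rank $O(\ell^4)$ such that

$$X\preceq4K(H+\eta_0I)+10K\Pi. \tag{5}$$

*Proof.* Let $\psi(x)=\mathbb E_g(x+iH^{1/2}g)^{\otimes p}$, which is a real tensor. By Jensen's inequality and Lemma B.2, we can filter the vectors $\psi(x_a)$ with $b=(Cp^2)^p$. Then $T=\frac1N\sum_af_a\psi(x_a)$ has $\|T\|_F\le(Cp)^p$.

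Fix a unit vector $v$ with $v^\top(X-KH)v>1/32$. Put $\lambda=v^\top Xv$, $h=v^\top Hv$ and $y=\langle v,x\rangle$. Then $\langle\psi(x),v^{\otimes p}\rangle$ is an even monic Hermite polynomial in $y$. Its roots are real and satisfy $y^2\le4ph\le\lambda/32$.

This polynomial is therefore always at least $-(\lambda/32)^{p/2}$. It is at least $(\lambda/8)^{p/2}$ when $y^2\ge\lambda/4$. With probability $0.99$, the latter condition holds for at least half the target points, and these keep weight at least $|G|/4$. Thus

$$\langle T,v^{\otimes p}\rangle\ge\frac w8(\lambda/8)^{p/2}-(\lambda/32)^{p/2}\ge32^{-p}.$$

By Lemma B.3, with probability $e^{-Cp^3}$ we find a unit vector $V$ with $|\langle V,v\rangle|\ge1/(Cp)$.

Start with $\Pi=0$. Let $Y$ be the positive part of $(I-\Pi)(X-KH)(I-\Pi)$. Initially $\|Y\|_F\le F$, because $X-KH\preceq X-H$.

If $\|Y\|_2>1/32$, apply the procedure above, with $v$ the top eigenvector of $Y$. Project $V$ onto $\ker\Pi$ and normalize it; this does not reduce its correlation with $v$. Then add $VV^\top$ to $\Pi$. By Weyl's inequality, the new value of $\|Y\|_F^2$ is at most

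$$\|Y\|_F^2-\|YV\|_2^2\le\|Y\|_F^2-1/(Cp)^2.$$

So $O(\ell^4)$ successful steps give $\|Y\|_2\le1/32$, and further steps preserve this.

Now $u^\top Xu\le Ku^\top(H+\eta_0I)u$ for all $u\in\ker\Pi$. For a general $u$, put $u'=u-\Pi u$. Then

$$u^\top Xu\le2\|\Pi u\|_2^2+2Ku'^\top(H+\eta_0I)u'\le4Ku^\top(H+\eta_0I)u+(2+8K)\|\Pi u\|_2^2.\qquad∎$$

**Lemma C.3.** Let the target covariance be $\tilde\Sigma\succ0$. Suppose we are given $R$ and $\Lambda\ge2$ with $\tilde\Sigma\preceq R\preceq\Lambda\tilde\Sigma$. With probability at least $\exp(-\ell^C\log\Lambda)$, a trial returns $A\succ0$ such that, for all $u\ge1$,

$$\Pr_{x\sim\mathcal N(0,\tilde\Sigma)}\Big[\log\frac{\varphi_{\tilde\Sigma}(x)}{\varphi_A(x)}>C(\ell^5\log\Lambda+\ell u)\Big]\le e^{-u}.$$

*Proof.* For the eigenvalues $\lambda_a$ of $R^{-1}\tilde\Sigma$, define

$$\Phi_t(R)=\sum_a\max(0,\log(t/\lambda_a)).$$

Initially $\Phi_{1/\Lambda}(R)=0$. Put $t_0=1/(8K)$.

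In one round, change coordinates so that $R=I$, and let $X\preceq I$ be the target covariance. Obtain $H$ from Lemma B.4, and let $R'$ be the right side of (5). Then $R'$ still dominates the target.

At most $F^2/\eta_0^2=O(\ell^4)$ eigenvalues of $H-X$ exceed $\eta_0$. Hence $R'\preceq R''+E$, where

$$R''=4K(X+2\eta_0I)\succeq I/4$$

and $E\succeq0$ has rank $O(\ell^4)$ and norm at most $14K$.

Relative to $R''$, an eigenvalue $\lambda$ of $X$ becomes

$$\frac{\lambda}{4K(\lambda+2\eta_0)}\ge\min(2\lambda,t_0).$$

Adding $E$ increases $\Phi_t$ by at most $\log\det(R''+E)-\log\det R''=O(\ell^5)$. Therefore

$$\Phi_t(R')\le\Phi_{t/2}(R)+O(\ell^5)\qquad\text{for all }t\le t_0.$$

After $\lceil\log_2\Lambda\rceil$ rounds, $\Phi_{t_0}(R)=O(\ell^5\log\Lambda)$.

Change coordinates once more and obtain a last $H$. Let $A$ and $X^+$ be $H$ and $X$ with all eigenvalues below $t_0$ raised to $t_0$. This operation is a projection onto a convex set, so $\|A-X^+\|_F\le F$. The Kullback–Leibler divergence between the corresponding Gaussians satisfies

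$$\mathrm{KL}(X\|A)\le\mathrm{KL}(X^+\|A)+\tfrac12\Phi_{t_0}(R)\le F^2/t_0^3+\tfrac12\Phi_{t_0}(R)=O(\ell^5\log\Lambda).$$

Let $\mu_a\le1/t_0$ be the eigenvalues of $A^{-1}X$. The log-likelihood ratio has the law of

$$\mathrm{KL}(X\|A)+\tfrac12\sum_a(\mu_a-1)(g_a^2-1).$$

The inequality $\mu-1-\log\mu\ge(\mu-1)^2/(2\max(1,\mu))$ gives $\sum_a(\mu_a-1)^2\le4\,\mathrm{KL}(X\|A)/t_0$. By Theorem E.3, the ratio exceeds $2\,\mathrm{KL}(X\|A)+Cu/t_0$ with probability at most $e^{-u}$. Return $A$ in the original coordinates. ∎

### C.3 Pruning the candidates

**Lemma C.4.** Consider a mixture of Gaussians $\mathcal N(0,\tilde\Sigma_j)$ with weights at least $w$. Let $\mathcal C$ be a set of $M$ candidates, $b\ge0$, and $\gamma\in(0,1/6)$. Suppose that for each $j$ some $A_j\in\mathcal C$ satisfies

$$\Pr{}_j[\varphi_{A_j}<e^{-b}\varphi_{\tilde\Sigma_j}]\le\gamma,$$

where $\Pr_j$ refers to component $j$. Put $h=b+\log(M/\gamma)+1$.

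In time $\mathrm{poly}(d,M,h/(w\gamma))$, and with probability at least $1-\gamma$, one can select $\mathcal L\subseteq\mathcal C$ of size at most $h/(w\gamma)$ such that, for all $j$,

$$\Pr{}_j\big[B(A(x),\tilde\Sigma_j)>b+1+\log(|\mathcal L|/\gamma)\big]\le6\gamma.$$

*Proof.* Define scores in $[0,h]$ by

$$u_A(x)=\max\Big(0,\;h+\log\varphi_A(x)-\max_{A'\in\mathcal C}\log\varphi_{A'}(x)\Big).$$

Let $u_{\mathcal L}=\max_{A\in\mathcal L}u_A$, with $u_\emptyset=0$. The *gain* of $A$ is $\mathbb E\max(0,u_A-u_{\mathcal L})$ under the mixture.

Start with the empty list. In each step, estimate all gains within $w\gamma$ from fresh samples, using Hoeffding's inequality. If some estimate is at least $2w\gamma$, add that candidate; otherwise stop. Each addition raises $\mathbb Eu_{\mathcal L}$ by at least $w\gamma$, which bounds $|\mathcal L|$.

At the end all gains are at most $3w\gamma$, so $\Pr_j[u_{A_j}-u_{\mathcal L}\ge1]\le3\gamma$. By Markov's inequality, $\max_{A\in\mathcal C}\varphi_A\le(M/\gamma)\varphi_{\tilde\Sigma_j}$ except with $\Pr_j$-probability $\gamma$.

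Thus, with $\Pr_j$-probability at least $1-5\gamma$, we have $\varphi_{A_j}\ge e^{-b}\varphi_{\tilde\Sigma_j}$, $u_{A_j}\ge1$ and $u_{\mathcal L}>u_{A_j}-1$. These imply

$$\varphi_{A(x)}(x)\ge e^{-b-1}\varphi_{\tilde\Sigma_j}(x).$$

Proposition A.1(ii) and a union bound over $\mathcal L$ finish the proof. ∎

### C.4 Proof of Theorem 3.2

Put $\gamma=e^{-C_1\tau}$. We argue by induction over the resolutions $s'$ of Algorithm 1.

Fix a target. Let $\tilde\Sigma=\Sigma+s'I$ and $\bar\sigma=\max(\sigma,\sqrt{s'})$. By (1), $\tilde\Sigma\succeq\bar\sigma^2I/(\kappa\chi)$. Guess $q$, and guess the power of two $\rho\in[\Gamma\bar\sigma,2\Gamma\bar\sigma)$. There are $e^{O(\tau)}$ choices. We first construct $R$ with

$$\tilde\Sigma\preceq R\preceq e^{O(\tau)}\tilde\Sigma. \tag{6}$$

If $\rho\ge r_0$, take $R=2I$. This case covers the first resolution.

Suppose instead that $\rho<r_0$. We use the following consequence of (1). If $\hat P$ has rank $q$ and $u^\top\Sigma u\le a$ for all unit $u\in\ker\hat P$, then $\|\hat P-P\|_2\le\sqrt{\kappa a}$.

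- **If $e^{5L}\rho\le r_0$,** guess a member $A$ of the previous list with $B(A,\Sigma+2s'I)\le L$. One exists by induction. Let $\hat P$ project onto its top $q$ eigenvectors. By Proposition A.1(i) we may take $a=e^{10L}(\sigma^2+2s')$. Hence $\|\hat P-P\|_2\le e^{5L}\rho$.
- **Otherwise,** apply Theorem 3.1 with $\eta=r_0^2/(4\kappa)$. Let $\hat P$ project onto the top $q$ eigenvectors of its output. We may take $a=2\eta+\sigma^2$. Hence $\|\hat P-P\|_2\le r_0$.

In both cases, $O(L)$ applications of Lemma C.1 give $\|\hat P-P\|_2\le\rho$. Then $P\preceq2\hat P+2\rho^2I$ and $\hat P\preceq2P+2\rho^2I$. So $R=3(\hat P+\rho^2I)$ satisfies (6).

Now add $\mathcal N(0,s'I)$ noise to the data and apply Lemma C.3 with $u=C_1\tau$. On success, the output satisfies the hypothesis of Lemma C.4 for this target, with $b=O(\ell^5\tau)$. This value of $b$ does not depend on $L$.

The entire trial succeeds with probability at least $\exp(-(\kappa\ell)^CL)$. Repeating it $M=\exp((\kappa\ell)^CL)$ times, with a larger $C$, covers all components except with probability $\gamma$.

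Apply Lemma C.4. We have $h\le(\kappa\ell)^CL$, so the resulting distance bound is

$$b+1+\log\frac h{w\gamma^2}\le C(\ell^5\tau+\log L).$$

This is at most $L$ when $C_2$ is large, which closes the induction. The new list has size $e^{O(\tau)}$.

There are $O(\log(4/s))$ resolutions. The total failure probability is therefore at most $\beta/2$, and the total cost is at most $N_0$. ∎

## Appendix D Proofs of clustering and privacy

### D.1 Proof of Theorem 3.3

We may take $N_0\ge e^{16L}$. The first claim is then vacuous when $B_s\le16L$, so assume $B_s>16L$. Write $\tilde\Sigma_j=\Sigma_j+sI$.

In Step 2 of Algorithm 1, use a batch of $Cd^3\log(1/(w\beta))/w$ points. When $C_1$ is large, Theorem 3.2 shows that, except with probability $3\beta/4$, every point of the batch has $B(A(x),\tilde\Sigma_j)\le L$ for its own component $j$. Since $\sqrt B$ is a metric (Theorem E.4), the batch is grouped exactly.

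Put $a=1/(10d)$. By Theorem E.5, except with probability $\beta/4$, the sample covariances $\hat\Sigma_j$ of the true groups satisfy

$$(1-a)\tilde\Sigma_j^{-1}\preceq\hat\Sigma_j^{-1}\preceq(1+a)\tilde\Sigma_j^{-1}.$$

Let $\varphi_j^\pm$ be the density of $\mathcal N(0,\tilde\Sigma_j/(1\mp a))$, and put $c=((1+a)/(1-a))^{d/2}$. Then $\varphi_j^-/c\le\varphi_{\hat\Sigma_j}\le c\varphi_j^+$.

So a point of component $j$ can be assigned to $i$ only if it lies in the set $\{c^2\varphi_i^+\ge\varphi_j^-\}$. This set does not depend on the data. Using $\varphi_{\tilde\Sigma_j}^2=(1-a^2)^{-d/2}\varphi_j^+\varphi_j^-$, its probability is at most

$$c\int\varphi_{\tilde\Sigma_j}\sqrt{\varphi_i^+/\varphi_j^-}=c(1-a^2)^{-d/4}e^{-B(\tilde\Sigma_i,\tilde\Sigma_j)}\le2e^{-B_s}.$$

Union bounds over $i$ and over the points give both claims. ∎

### D.2 Proof of Corollary 3.4

For each pair $i\ne j$, one of $P_j(I-P_i)$ and $P_i(I-P_j)$ has norm at least $\omega$. Take $\chi=1$ and $s=\omega^2e^{-4h}/(4\kappa)$. Proposition A.1(iii) gives $B_s\ge h$.

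The parameter $\tau$ depends only logarithmically on $h$. So we can arrange $h\ge\log(2N_0/(w\beta))$ with $h$ polynomial in $\kappa$, $\ell$ and $\log(d\log(4/\omega)/\beta)$.

Apply Theorem 3.3 with $n=\lceil N_0\rceil$, and return the span of the original points in each cluster. Except with probability $\beta$, each cluster has at least $d$ points, and these span its subspace almost surely. Rescaling $\beta$ by a constant finishes the proof. ∎

### D.3 Proof of Theorem 4.1

We use sample-and-aggregate [19] with a stability test [20]. Split the data into $m=\lceil C\varepsilon^{-1}\log(1/(\delta\beta))\rceil$ batches. Draw one randomly shifted grid on $\mathbb R$ with mesh $\alpha/d$.

Each batch learns the rule of Theorem 3.3 and uses it to label $e^{O(\tau)}$ fresh points. It computes the sample covariance of the original points in each group and rounds all entries to the grid. Its *vote* is the resulting multiset of matrices.

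Let $c$ be the count of the most frequent vote. Release that vote if

$$c+\mathrm{Lap}(1/\varepsilon)>m/2+1+\varepsilon^{-1}\log(1/\delta),$$

and release nothing otherwise.

*Privacy.* Fix all randomness except the Laplace variable. Changing one point changes at most one vote, so the test is $\varepsilon$-differentially private. If $c>m/2+1$, every neighboring dataset has the same most frequent vote. Otherwise a vote is released with probability at most $\delta$.

*Utility.* Put $\alpha'=\alpha\beta w/(8d^3)$. Except with probability $\beta/4$, no entry of any $\Sigma_j$ is within $\alpha'$ of a rounding boundary.

Since $B_s>16L$, with probability at least $0.9$ a batch labels all its fresh points correctly and estimates every entry within $\alpha'$. All such batches vote for the rounded true covariances, which have Frobenius error at most $\alpha$. Except with probability $\beta/2$, at least $0.8m$ batches do so and the test passes.

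In the noiseless case, each batch votes for the set of subspaces from Corollary 3.4, run with failure probability $0.1$. No rounding is needed, and the same argument applies. ∎

## Appendix E Cited theorems

**Theorem E.1 (hypercontractivity [22]).** If $f$ is a polynomial of degree $m$ in Gaussian variables and $r\ge2$, then $\|f\|_{L^r}\le(r-1)^{m/2}\|f\|_{L^2}$ and $\|f\|_{L^2}\le C^m\|f\|_{L^1}$.

**Theorem E.2 (robust mean [14]).** Let a finite set of points in Euclidean space and a number $R$ be given. Suppose $99\%$ of the points have average second moment $\preceq R^2I$ about some point $\mu$. Then a polynomial-time algorithm finds a point within $CR$ of $\mu$.

**Theorem E.3 (Bernstein's inequality [23]).** For independent standard Gaussians $g_a$, real numbers $c_a$ and $u\ge1$,

$$\Pr\Big[\sum_ac_a(g_a^2-1)>C\big(\|c\|_2\sqrt u+\|c\|_\infty u\big)\Big]\le e^{-u}.$$

**Theorem E.4 ([21]).** The function $\sqrt B$ is a metric on positive definite matrices.

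**Theorem E.5 (covariance estimation [23]).** Let $\hat\Sigma$ be the empirical second moment of $m\ge d+u$ samples from $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$. With probability at least $1-2e^{-u}$,

$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_2\le C\sqrt{(d+u)/m}.$$
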